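\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Decentralized Multihypothesis Sequential Detection to Within $o(c)$ of the Bayes Risk in Nondegenerate Nonlattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends one bit per observation to a fusion center, which selects the quantizers through feedback and must decide among $M\ge2$ simple hypotheses. Each observation costs $c$. Wang and Mei determined the Bayes risk up to $o(c|\log c|)$. We reduce the error to $o(c)$, and give tests that are optimal to this accuracy, when the divergences are finite, the maximin quantizers are nondegenerate, and a nonlattice condition holds. If each hypothesis also satisfies one of two geometric conditions, the Bayes risk equals $c(A_1|\log c|+A_2\log|\log c|+A_3)+o(c)$. This expansion holds, in particular, for every $M$ and almost every model on a finite sample space. The main tool is a renewal theorem for optimally controlled log-likelihood ratios.
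\end{abstract}

\section{Introduction}

Sequential testing of several simple hypotheses is well understood when the decision maker sees the raw data. Lorden \cite{lor} showed that combinations of one-sided tests come within $o(c)$ of the Bayes risk as the sampling cost $c$ tends to zero. Such tests waste a vanishing fraction of one observation. Expansions of expected sample sizes are given by Dragalin, Tartakovsky and Veeravalli \cite{dtv}.

Less is known in the decentralized version, where the quantizers must also be chosen. Two hypotheses were treated by Veeravalli, Ba\c{s}ar and Poor \cite{vbp} and by Mei \cite{mei}. For general $M$, Wang and Mei \cite{wm,wm2} proved that a two-stage test with maximin quantizers has $1+o(1)$ times the Bayes risk, which leaves an error $o(c|\log c|)$.

The problem is an instance of Chernoff's sequential design of experiments \cite{che}; see also \cite{nj,nav}. In that literature Keener applied renewal theory to two states of nature \cite{kee80}, and we claim no novelty for two states with finitely many quantizers. For finitely many states and experiments, Keener \cite{kee84} gave conditions for second-order efficiency, and Lalley and Lorden \cite{ll} obtained a bounded excess sample size under an inward drift condition. Peng and Cheng \cite{pc} recently classified the order of the excess for finitely many experiments and up to five hypotheses. To our knowledge, accuracy $o(c)$ has not been reached with three or more hypotheses and adaptively chosen experiments.

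The aim of this paper is to reach that accuracy in the model of \cite{wm}. Under nondegeneracy and nonlattice conditions, Theorem \ref{th:main} identifies the dependence of the Bayes risk on the prior and the losses up to $o(c)$, and gives a test whose excess risk is $o(c)$. If each state is moreover ``flat'' or ``curved,'' Theorem \ref{th:exp} expands the risk through the term of order $c$, and attains it with a test whose main stage is explicit. These conditions are not needed for the first-order theorem of \cite{wm,wm2}. They hold for almost every model on a finite sample space, but the nonlattice condition excludes some symmetric models, among them the example with three normal means in \cite{wm}.

We borrow the reduction to one-sided problems from \cite{lor}, the use of the currently most likely state from \cite{che}, and the idea of steering toward the diagonal from \cite{ll}. We steer by solving a deterministic problem afresh at each step, a device known to give bounded or logarithmic losses in revenue management \cite{jk,jas}. The new ingredients are a renewal theorem for the optimal cost and a gradient estimate that makes the constant term converge.

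Section II states the problem and the assumptions. Section III constructs the tests and proves the main theorems from two results on a one-sided problem. Those results are proved in Section IV. Section V treats three classes of models.

\section{Notations and Problem Formulation}

The sensor observes i.i.d.\ variables $X_1,X_2,\dots$ with density $f_m$ under $\Pb_m$, $0\le m\le M-1$. At time $n$ the fusion center selects a measurable quantizer $\phi_n$, using the past messages and possibly randomization, and receives $U_n=\phi_n(X_n)\in\{0,1\}$. Let $\mathcal F_n$ be its information after this step. At a stopping time $N$ it makes a decision $D$. The risk of such a test $\delta$ is
\[
\cR_c(\delta)=\sum_m\pi_m\E_m[cN+W(m,D)],
\]
where $\pi_m>0$, $W(m,m)=0$, and $W(m,l)>0$ for $l\ne m$. Put $\cR^*(c)=\inf_\delta\cR_c(\delta)$ and $L=|\log c|$.

\medskip
\textit{Problem (P):} Determine $\cR^*(c)$ up to $o(c)$, and find tests with $\cR_c(\delta(c))=\cR^*(c)+o(c)$ as $c\to0$.
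\medskip

\begin{assumption}\label{as:1}
$0<\E_m\log[f_m(X)/f_l(X)]<\infty$ whenever $l\neq m$.
\end{assumption}

Let $f_l(u;\phi)=\Pb_l(\phi(X)=u)$. We identify $\phi$ with the vector $(f_l(1;\phi))_l$, and we do not distinguish $\phi$ from $1-\phi$. The distance $|\phi-\phi'|$ is Euclidean, taken with the closer labeling. By Lyapunov's theorem on the range of a vector measure, the set $\Phi$ of quantizers is compact.

Fix a state $m$; we omit it from the notation where possible. Vectors are indexed by $l\ne m$, $\one$ is the vector of ones, and $C$ denotes a positive constant that may change from line to line. Define
\[
\ell(u;\phi)=\Big(\log\frac{f_m(u;\phi)}{f_l(u;\phi)}\Big)_{l\ne m},\qquad \mu(\phi)=\E_m\,\ell(U;\phi).
\]
With $p=f_m(u;\phi)$, the log-sum inequality gives
$p\log p\le p\,\ell_l(u;\phi)\le\E_m[\log(f_m/f_l);\phi(X)=u]$.
Thus $p|\ell(u;\phi)|\to0$ uniformly as $p\to0$. Since the $\Pb_l$ are equivalent, $\mu$ is continuous and the variables $\ell(U;\phi)$, $\phi\in\Phi$, are uniformly integrable.

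As in \cite{wm}, a randomized quantizer $\bar\phi=\sum p^j\phi^j$ has $\mu(\bar\phi)=\sum p^j\mu(\phi^j)$. The maximin information is $I=I(m)=\max_{\bar\phi}\min_l\mu_l(\bar\phi)$. Let
\[
g(z)=\max\{\zeta\cdot z:\ \zeta\ge0,\ \zeta\cdot\mu(\phi)\le1\text{ for all }\phi\in\Phi\}.
\]
If all $z_l>0$, the minimax theorem gives
\begin{equation}\label{eq:mm}
1/g(z)=\max_{\bar\phi}\min_l\mu_l(\bar\phi)/z_l .
\end{equation}
If $\zeta$ and $\bar\phi$ are optimal, then $\bar\phi$ uses only quantizers with $\zeta\cdot\mu(\phi)=1$, and $\mu_l(\bar\phi)=z_l/g(z)$ whenever $\zeta_l>0$. Let $\eta=\eta^m$ attain $g(\one)=1/I$, and put
\[
S=\{l:\eta_l>0\},\qquad \Delta(\phi)=\Delta_m(\phi)=1-\eta\cdot\mu(\phi)\in[0,1].
\]
A subscript $S$ restricts a vector to $S$. A \emph{tangent} at a nonconstant quantizer $\phi$ is a vector
\[
\dot h=\sum_u f_m(u;\phi)\,\frac{d}{ds}\ell(u;\phi[s])\Big|_{s=0},
\]
where $\phi[s]$, $|s|<s_0$, is a curve in $\Phi$ that is differentiable at $0$ and has $\phi[0]=\phi$. Real multiples of tangents are tangents.

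\begin{assumption}\label{as:2}
The following hold for each state $m$.

(a) The vector $\eta$ is unique.

(b) $\Delta$ has finitely many zeros $\phi^1,\dots,\phi^J$. The vectors $\mu(\phi^j)$ have positive coordinates, and the $\mu_S(\phi^j)$ are linearly independent. The maximin quantizer $\bar\phi^{\max}=\sum p^j\phi^j$ has all $p^j>0$, and $\mu_l(\bar\phi^{\max})>I$ for $l\notin S$.

(c) The vectors $\ell_S(u;\phi^j)$, together with $\dot h_S$ for all tangents $\dot h$ at the $\phi^j$, generate a dense subgroup of $\R^S$.
\end{assumption}

Parts (a) and (b) are the nondegeneracy conditions, and (c) is the nonlattice condition. We call a quantizer \emph{near} for $m$ if it is within a fixed small distance of some $\phi^j$, and \emph{far} otherwise. On near quantizers all $f_l(u;\phi)$ and $\mu_l(\phi)$ are bounded away from zero, so $\ell$ is bounded and Lipschitz there.

The full expansion requires more. Let $g_S$ be the function $g$ for the alternatives in $S$ alone.

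\begin{definition}\label{def:fc}
The state $m$ is \emph{flat} if $J=|S|$. It is \emph{curved} if $J=1<|S|$ and the following hold for $z$ in a neighborhood of $\one$ in $\R^S$: $g_S$ is smooth, problem \eqref{eq:mm} restricted to $S$ has a deterministic solution $\phi(z)$ that is smooth in $z$, and
\begin{equation}\label{eq:qg}
1-\nabla g_S(z)\cdot\mu_S(\phi)\ge C^{-1}|\phi-\phi(z)|^2\qquad\text{for all }\phi\in\Phi .
\end{equation}
\end{definition}

In a flat state, every $z$ close to $\one$ is a positive combination of the $\mu_S(\phi^j)$. Hence $g_S(z)=\eta_S\cdot z$ there, and we let $\phi(z)$ be the corresponding randomization of the $\phi^j$. In both cases $\phi(z)$ depends only on the direction of $z$, and
\begin{equation}\label{eq:radial}
\mu_S(\phi(z))=z/g_S(z).
\end{equation}
Set $\kappa(z)=0$ in a flat state. In a curved state set
\[
\kappa(z)=\tfrac12\,g_S(z)\operatorname{tr}\big[\nabla^2g_S(z)\operatorname{Cov}_m\ell_S(U;\phi(z))\big]\ge0 .
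\]
Write $\kappa_m=\kappa(\one)$ and $x_*=I\one\in\R^S$, and define the cones
\[
\cK_i=\{z\in\R^S:g_S(z)>0,\ |z/g_S(z)-x_*|<i\epsilon\}.
\]
We fix $\epsilon>0$ so small that on $\cK_5$ the properties above hold, $\phi(z)$ uses only quantizers within half the distance that defines ``near,'' and $\mu_l(\phi(z))\ge I+C^{-1}$ for $l\notin S$.

\section{The Proposed Tests $\delta_k(c)$ and $\delta_{k,T}(c)$}

Let $\pi_{m,n}$ be the posterior probabilities, and let $\hat m_n$ be the smallest state that maximizes them. Define
\[
Z^m_n=\Big(\log\frac{\pi_{l,n}W(l,m)}{c\,\pi_{m,n}}\Big)_{l\ne m},\qquad
b^m=\Big(\log\frac{\pi_lW(l,m)}{\pi_m}\Big)_{l\ne m},\qquad \psi(z)=\sum_le^{z_l}.
\]
Then $Z_0^m=L\one+b^m$ and $Z^m_n=Z^m_{n-1}-\ell(U_n;\phi_n)$. For a test of finite risk, a change of measure on $\{D=m\}$ gives
\begin{equation}\label{eq:risk}
\cR_c(\delta)/c=\sum_m\pi_m\E_m\big[N+\psi(Z_N^m)1\{D=m\}\big].
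\end{equation}
This suggests the \emph{one-sided problem}
\[
v(z)=v_m(z)=\inf\E_m[N+\psi(Z_N)],\qquad Z_0=z,
\]
where the infimum is over all rules for choosing quantizers and stopping. The function $v$ does not depend on $c$, $\pi$ or $W$.

\begin{lemma}\label{le:v}
The function $v$ is nondecreasing and Lipschitz, and $v(z)\le C(1+\max_lz_l^+)$. An optimal rule is obtained by attaining the minimum in
\begin{equation}\label{eq:bell}
v(z)=\min\Big\{\psi(z),\ 1+\min_{\phi}\E_mv(z-\ell(U;\phi))\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is clear. Draw each quantizer uniformly from a finite family that separates all pairs of states. Then $\E_me^{-\ell_l/2}\le\beta<1$ for all $l$. Stopping when $\max_lZ_{n,l}\le0$ gives $\Pb_m(N>n)\le\beta^n\sum_le^{z_l/2}$, which proves the upper bound.

In particular $v(z+\one)\le\psi(z)+C$. Following a rule for $z$ and then applying this bound gives $v(z+\one)\le v(z)+C$. The map $s\mapsto v(z+\one\log s)$ is concave, being an infimum of affine maps. For $0\le a\le1$ it follows that
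\[
v(z+a\one)-v(z)\le\frac{e^a-1}{1-e^{-1}}\,[v(z)-v(z-\one)]\le Ca .
\]
With monotonicity this proves that $v$ is Lipschitz.

Conditioning on the first step gives \eqref{eq:bell}. The inner minimum is attained by continuity and compactness. A minimizing rule satisfies $v(z)=\E_m[n\wedge N+v(Z_{n\wedge N})]$ for all $n$, so it is optimal by Fatou's lemma.
\end{proof}

The \emph{gap} of a step that uses $\phi$ at $z$ is $1+\E_mv(z-\ell(U;\phi))-v(z)\in[0,C]$. For any rule and any integrable stopping time $\sigma$,
\begin{equation}\label{eq:gap}
\E_m[\sigma+v(Z_\sigma)]=v(z)+\E_m[\text{sum of the first $\sigma$ gaps}].
\end{equation}

In a flat or curved state we also use the \emph{steering rule} with a large parameter $T$. It applies the quantizer $\phi(Z_{n,S})$ until the first time $\tau$ at which $Z_{n,S}\notin\cK_2\cap\{g_S>T\}$, and it follows the optimal rule from then on. Its cost is $v^T(z)=\E_m[\tau+v(Z_\tau)]$.

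The cost of not knowing the true state is measured by
\begin{equation}\label{eq:Gamma}
\Gamma_k(\pi)=\min\sum_m\pi_m\E_m\sum_{n=1}^k\Delta_m(\phi_n),\qquad\Gamma(\pi)=\lim_{k\to\infty}\Gamma_k(\pi).
\end{equation}
The minimum is over adaptive plans for $k$ steps. It is attained by compactness, it is nondecreasing in $k$, and randomization does not lower it.

In the \emph{first stage} of the test $\delta_k(c)$, the fusion center follows a deterministic plan that attains $\Gamma_k(\pi)$. In the \emph{second stage}, from time $k$ on, it follows the optimal one-sided rule of the state $m=\hat m_n$ at the point $Z^m_n$. When that rule stops, the test accepts $\hat m_n$.

The test $\delta_{k,T}(c)$ uses the steering rules in place of the optimal rules, restarting the rule whenever $\hat m_n$ changes. It thus has an explicit second stage, and uses \eqref{eq:bell} only in a \emph{third stage}.

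Both tests have a safeguard. If no decision has been made before time $n_1=\lceil L^3\rceil$, they take $\lceil CL\rceil$ further messages with the random quantizer of Lemma \ref{le:v}, and decide by maximum likelihood from these messages. For large $C$ this decision errs with probability at most $M\beta^{CL}\le c$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:1} and \ref{as:2}, $\Gamma(\pi)$ is finite and, as $c\to0$,
\begin{equation}\label{eq:main}
\frac{\cR^*(c)}c=\sum_m\pi_m\big[v_m(L\one)+\eta^m\cdot b^m\big]+\Gamma(\pi)+o(1).
\end{equation}
Moreover, $\limsup_{c\to0}[\cR_c(\delta_k(c))-\cR^*(c)]/c\le Ck^{-1/2}$.
\end{theorem}

\begin{theorem}\label{th:exp}
Suppose in addition that every state is flat or curved. Then there are constants $\gamma_m$, depending only on $f_0,\dots,f_{M-1}$, such that
\begin{equation}\label{eq:exp}
\frac{\cR^*(c)}c=\sum_m\pi_m\Big[\frac L{I(m)}+\kappa_m\log\frac L{I(m)}+\gamma_m+\sum_{l\ne m}\eta^m_l\log\frac{\pi_lW(l,m)}{\pi_m}\Big]+\Gamma(\pi)+o(1).
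\end{equation}
Moreover, $\limsup_{c\to0}[\cR_c(\delta_{k,T}(c))-\cR^*(c)]/c\le Ck^{-1/2}+\omega_T$ for large $T$, where $\omega_T\to0$ as $T\to\infty$.
\end{theorem}

Letting $k$ and $T$ grow slowly enough as $c\to0$ therefore solves Problem (P). The main theorem of \cite{wm} gives the first term of \eqref{eq:exp}.

We use the following two results, which are proved in Section IV. The first is an analogue of Blackwell's renewal theorem.

\begin{theorem}\label{th:ren}
Under Assumptions \ref{as:1} and \ref{as:2}, let $L\to\infty$ with $z=L\one+O(\sqrt L)$ and $h=O(1)$. Then
\[
v(z+h)-v(z)-\eta\cdot h\to0 .
\]
For large $L$, the optimal rule continues at $z$ with a near quantizer.
\end{theorem}

\begin{theorem}\label{th:one}
If the state $m$ is also flat or curved, then
$v(L\one)=L/I+\kappa_m\log(L/I)+\gamma_m+o(1)$
for a constant $\gamma_m$. For each large $T$, the quantity $\limsup_{L\to\infty}[v^T(z)-v(z)]$ is at most $C$ if $|z-L\one|\le\sqrt L$, and at most $\omega_T$ if $z-L\one$ is bounded. Here $C$ does not depend on $T$, and $\omega_T\to0$.
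\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:exp}]
Let $V(c)$ be the sum over $m$ in \eqref{eq:main}. Fix $k$. Theorem \ref{th:ren}, the Lipschitz property and uniform integrability give, uniformly over all plans for $k$ steps,
\begin{equation}\label{eq:first}
\sum_m\pi_m\E_m[k+v_m(Z_k^m)]=V(c)+\sum_m\pi_m\E_m\sum_{n\le k}\Delta_m(\phi_n)+o(1).
\end{equation}

\emph{Lower bound.} The safeguard alone has risk $O(cL)$, so we need only consider tests of risk $O(cL)$. These have $\Pb_m(D\ne m)=O(cL)$. Since $x^+\le2L+e^{x-2L}$ and $\E_m\psi(Z_N^m)\le\psi(Z_0^m)=O(1/c)$, Lemma \ref{le:v} gives
\[
\E_m[v_m(Z_N^m);D\ne m]=O(cL^2).
\]
By \eqref{eq:risk} and $v_m\le\psi$,
\[
\cR_c(\delta)/c\ge\sum_m\pi_m\E_m[N+v_m(Z_N^m)]-o(1).
\]
If $N<k$, then $D\ne m$, or $\psi(Z^m_N)1\{D=m\}\ge e^{L/2}$, or $\max_{n<k}|Z^m_n-L\one|>L/2$. Thus $\Pb_m(N<k)\to0$ by \eqref{eq:risk} and Markov's inequality. Continuing to sample until $N\vee k$ adds at most $Ck\Pb_m(N<k)$ to each expectation above. By \eqref{eq:gap} we may then replace $N\vee k$ by $k$. Now \eqref{eq:first} yields
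\begin{equation}\label{eq:low}
\cR^*(c)/c\ge V(c)+\Gamma_k(\pi)-o(1)\qquad\text{for every }k.
\end{equation}

\emph{The first stage identifies the state.} Let $\E=\sum\pi_m\E_m$, and put
\[
H_n=\sum_{m<l}\sqrt{\pi_{m,n}\pi_{l,n}},\qquad\beta_{ml}(\phi)=\sum_u\sqrt{f_m(u;\phi)f_l(u;\phi)}\le1 .
\]
A step with $\phi$ multiplies the $(m,l)$ term by $\beta_{ml}(\phi)$ in conditional mean, so $H_n$ is a supermartingale. A largest term of $H_n$ involves $\hat m_n$. Hence there is $\varrho<1$ such that
\begin{equation}\label{eq:contr}
\E[H_{n+1}\mid\mathcal F_n]\le\varrho H_n\quad\text{if $\phi_{n+1}$ is near for $\hat m_n$.}
\end{equation}
Also $\sum_m\pi_m\Pb_m(\hat m_n\ne m)=\E(1-\pi_{\hat m_n,n})\le\E H_n$. Always using a zero of $\Delta_{\hat m_n}$ therefore shows that $\Gamma(\pi)\le H_0/(1-\varrho)$.

By Assumption \ref{as:2}(b) and compactness, $\Delta_m+1-\beta_{ml}\ge a$ on $\Phi$ for some $a>0$. Under the plan attaining $\Gamma_k$, the event $A=\{\sum_{n\le k}\Delta_m(\phi_n)>ak/2\}$ has $\Pb_m(A)\le C/k$. Off $A$ we have $\prod_{n\le k}\beta_{ml}(\phi_n)\le e^{-ak/2}$. Let $\Lambda$ be the likelihood ratio of $l$ to $m$ at time $k$. Both $\Lambda$ and $\sqrt\Lambda/\prod_{n\le k}\beta_{ml}(\phi_n)$ have $\Pb_m$-mean one. Hence $\E_m\sqrt\Lambda\le e^{-ak/2}+\Pb_m(A)^{1/2}$, and so
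\begin{equation}\label{eq:Hk}
\E H_k\le Ck^{-1/2}.
\end{equation}

\emph{Upper bound.} We treat both tests together, reading $v^T=v$ and $\omega_T=0$ for $\delta_k$. Let $n_0=\lceil L^{1/3}\rceil$. The first stage is a finite tree that does not depend on $c$, so every $Z^m_k-L\one$ is bounded. By induction and Theorem \ref{th:ren}, for small $c$ and $k\le n\le n_0$, all $Z_n^m$ are within $\sqrt L$ of $L\one$ and the test continues with a quantizer that is near for $\hat m_n$. Extend the sampling arbitrarily after a decision. By \eqref{eq:contr} and \eqref{eq:Hk},
\begin{equation}\label{eq:wrong}
\Pb_m(\hat m_n\ne m)\le Ck^{-1/2}\varrho^{(n\wedge n_0)-k},\qquad n\ge k.
\end{equation}

Fix $m$, and consider the gaps for $v_m$ between times $k$ and $N'=N\wedge n_1$. By \eqref{eq:wrong}, the steps with $\hat m_n\ne m$ contribute at most $Ck^{-1/2}+o(1)$ in mean. The other steps form runs, each an initial part of the one-sided rule for $m$. By \eqref{eq:gap}, a run started at $z$ contributes at most $v^T(z)-v(z)$ in conditional mean. There are three cases.
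\begin{itemize}
\item A run started at time $k$ contributes at most $\omega_T+o(1)$.
\item A run started at $n\in(k,n_0]$ requires $\hat m_{n-1}\ne m$ and contributes at most $C$. The total is at most $Ck^{-1/2}$.
\item Later runs occur with probability at most $Cn_1\varrho^{n_0-k}$ and contribute at most $Cn_1$ together. The product is $o(1)$.
\end{itemize}
With \eqref{eq:first}, this gives
\[
\sum_m\pi_m\E_m[N'+v_m(Z^m_{N'})]\le V(c)+\Gamma_k(\pi)+Ck^{-1/2}+\omega_T+o(1).
\]
The right side is $O(L)$. So the safeguard is used with probability $O(L^{-2})$ and adds $o(c)$ to the risk. Whenever a one-sided rule accepts $m$, we have $\psi(Z^m_N)=v_m(Z^m_N)$. The change of measure in \eqref{eq:risk} now bounds $\cR_c/c$ by the same right side. Together with \eqref{eq:low}, this proves \eqref{eq:main} and both bounds on the excess risk. Theorem \ref{th:one} turns \eqref{eq:main} into \eqref{eq:exp}.
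\end{proof}

\section{Characterizing the One-Sided Cost}

In this section $m$ is fixed, $\E=\E_m$ and $\Pb=\Pb_m$. Put
\[
r(z)=v(z)-\eta\cdot z,\qquad d_h(z)=r(z+h)-r(z),
\]
so that $|d_h|\le C|h|$. By \eqref{eq:gap} and optional stopping,
\begin{equation}\label{eq:sub}
r(z)\le\E\Big[\sum_{i\le\sigma}\Delta(\phi_i)+r(Z_\sigma)\Big],
\end{equation}
with equality under the optimal rule if $\sigma\le N$. Starting from $z+h$, one may copy the rule that is optimal for $z$. Hence
\begin{equation}\label{eq:copy}
d_h(z)\le\E\,d_h(Z_\sigma)\quad\text{under the optimal rule from $z$, for }\sigma\le N .
\end{equation}
A single step with $\phi^j$ in \eqref{eq:sub} gives
\begin{equation}\label{eq:avg}
\sum_uf_m(u;\phi^j)\,d_{-\ell(u;\phi^j)}(z)\ge0 .
\end{equation}

\subsection{The renewal theorem}

The idea is that $r$ is too small to fluctuate like a random walk along the optimal path. The path must therefore visit a point where $r$ hardly changes, and \eqref{eq:copy} transfers this to the starting point.

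\begin{proof}[Proof of Theorem \ref{th:ren}]
All limits are along sequences $z=L\one+O(\sqrt L)$. Let $\mathcal G$ be the set of $h$ for which $d_h(z)\to0$ along every such sequence. Since $r$ is Lipschitz, $\mathcal G$ is a closed group, and it suffices to show that it is the whole space. Because $d_h(z)=-d_{-h}(z+h)$, we have $h\in\mathcal G$ as soon as $\limsup d_{\pm h}\le0$, or as soon as $\liminf d_{\pm h}\ge0$.

\emph{Step 1: $r(z)=o(\sqrt L)$.} We have $\psi(x)-\eta\cdot x\ge C^{-1}|x_S|-C$. Taking $\sigma=N$ in \eqref{eq:sub} under the optimal rule gives
\begin{equation}\label{eq:budget}
r(z)\ge\E\sum_{i\le N}\Delta(\phi_i)+C^{-1}\E|Z_{N,S}|-C .
\end{equation}
In particular $r\ge-C$ everywhere.

Since $\eta$ is unique, $g$ is differentiable at $\one$ with gradient $\eta$, and the maximizers in $g(x)$ tend to $\eta$ as $x\to\one$. So for $x$ in a narrow cone about $\one$, the solutions of \eqref{eq:mm} use only near quantizers. Using such a solution for $\lceil g(x)\rceil$ steps and then applying Lemma \ref{le:v} gives $v(x)\le g(x)+C\sqrt{|x|}$ in this cone, for $|x|\ge1$.

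Fix $\alpha\in(0,1)$. From $z$, use $\bar\phi^{\max}$ for $\lfloor(1-\alpha)L/I\rfloor$ steps. Let $Z'$ be the resulting point, with each coordinate outside $S$ raised to $\alpha L$ if it is smaller. Then $r(z)\le\E r(Z')$ and $\E|Z'-\alpha L\one|^2=O(L)$. Differentiability and uniform integrability give $\E[g(Z')-\eta\cdot Z']=o(\sqrt L)$. The point $Z'$ misses the cone with probability $O(1/L)$, and $r(Z')\le CL$ always. Thus $r(z)\le C\sqrt{\alpha L}+o(\sqrt L)$. Let $\alpha\to0$.

\emph{Step 2: the optimal rule uses every $\phi^j$ often.} Fix a small $\alpha>0$, and let $N_j$ count the steps with $|\phi_i-\phi^j|\le\alpha$. By \eqref{eq:budget} and Step 1, the remaining steps number $o(\sqrt L)$ in mean, so they move $Z$ by $o(\sqrt L)$ in mean. For the same reason, changing $\alpha$ changes $N_j$ by $o_P(L)$. As $\E N=O(L)$, the centered increments of the counted steps sum to $O_P(\sqrt L)$. Since $\alpha$ is arbitrary,
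\[
Z_N=L\one-\sum_jN_j\mu(\phi^j)+o_P(L).
\]
By \eqref{eq:budget}, $Z_{N,S}=o_P(L)$. Assumption \ref{as:2}(b) now gives, in probability, $N_j/L\to p^j/I>0$ and $Z_{N,l}\to-\infty$ for $l\notin S$.

If $h_S=0$, then $d_h(Z_N)\le\psi(Z_N+h)-\psi(Z_N)\to0$ in probability. By \eqref{eq:copy} and boundedness, $\limsup d_h(z)\le0$. Hence all such $h$ belong to $\mathcal G$.

\emph{Step 3: $\ell(u;\phi^j)\in\mathcal G$.} Under the optimal rule,
\[
Y_n=\sum_{i\le n\wedge N}\Delta(\phi_i)+r(Z_{n\wedge N})
\]
is a martingale. It is bounded below by $-C$, so $\sup_n\E|Y_n|=o(\sqrt L)$. Burkholder's inequality \cite{bur} states that every martingale satisfies
\[
s\,\Pb\Big(\sum_i(Y_i-Y_{i-1})^2>s^2\Big)\le3\sup_n\E|Y_n|,\qquad s>0 .
\]
Therefore only $o_P(L)$ steps have $|Y_i-Y_{i-1}|>\alpha$.

By Step 2, with probability tending to one, at least $L/C$ steps have $|\phi_i-\phi^j|\le\alpha$ and $U_i=u$. With probability tending to one, one of these steps has $|Y_i-Y_{i-1}|\le\alpha$. At that step $|d_h(Z_{i-1})|\le C\alpha$, where $h=-\ell(u;\phi^j)$. Apply \eqref{eq:copy} with $\sigma$ the minimum of $N$ and the hitting time of $\{d_h\le C\alpha\}$. This gives $\limsup d_h(z)\le C\alpha$, and hence $\limsup d_h(z)\le0$. This holds for both $u$, so \eqref{eq:avg} gives $d_h(z)\to0$.

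\emph{Step 4: tangents belong to $\mathcal G$.} Let the curve $\phi[s]$ through $\phi^j$ define the tangent $\dot h$, and use $\phi[1/n]$ for $n$ steps in \eqref{eq:sub}. The function $\Delta(\phi[s])$ is differentiable at its zero $s=0$, which is a minimum. So $n\Delta(\phi[1/n])\to0$. By the law of large numbers,
\[
\sum_{i\le n}\big[\ell(U_i;\phi[1/n])-\ell(U_i;\phi^j)\big]\to\dot h\quad\text{in mean.}
\]
For fixed $n$, the sum $\sum_{i\le n}\ell(U_i;\phi^j)$ takes finitely many values, all in $\mathcal G$. Letting $L\to\infty$ and then $n\to\infty$ gives $\liminf d_{-\dot h}(z)\ge0$. Reversing the curve treats $-\dot h$, so $\dot h\in\mathcal G$.

By Steps 2--4 and Assumption \ref{as:2}(c), $\mathcal G$ is the whole space. Finally, $\psi(z)>v(z)$ for large $L$, so the optimal rule continues at $z$. Its quantizer satisfies $\Delta(\phi)=r(z)-\E r(z-\ell(U;\phi))$, which tends to zero by uniform integrability. It is therefore near.
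\end{proof}

\subsection{The steering rule}

Now let the state be flat or curved. Until the proof of Theorem \ref{th:one} we delete the coordinates outside $S$. Thus $g=g_S$, and $v$, $r$ and $d_h$ refer to the reduced problem. That problem inherits Assumption \ref{as:2} for the state $m$, so Lemma \ref{le:v} and Theorem \ref{th:ren} apply to it.

Let $\chi(z)\in[0,1]$ be a smooth function of the direction of $z$ that equals $1$ on $\cK_3$ and $0$ off $\cK_4$. Define
\[
Q=\chi\kappa\log^+g,\qquad G=g+Q,\qquad w=v-G,\qquad B(z,\phi)=1+\E G(z-\ell(U;\phi))-G(z),
\]
with $Q=0$ off $\cK_4$. The function $G$ is Lipschitz.

\begin{lemma}\label{le:B}
For large $t=g(z)$ the following hold.

(i) If $z\in\cK_2$, then $|B(z,\phi(z))|\le Ct^{-3/2}$.

(ii) If the state is curved and $z\in\cK_4$, then $B(z,\phi)\ge C^{-1}|\phi-\phi(z)|^2-Ct^{-3/2}$ for all $\phi$.

\noindent Moreover, $w\ge-C$ on $\R^S$.
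\end{lemma}

\begin{proof}
In a flat state $G$ is linear on $\cK_5$, and (i) is immediate. Let the state be curved and $z\in\cK_4$. For near $\phi$ we use Taylor's formula, \eqref{eq:radial}, and the identities $\nabla^2g(z)z=0$ and $z\cdot\nabla Q(z)=\chi\kappa$. They give
\[
B(z,\phi)=1-\nabla g(z)\cdot\mu(\phi)+\frac{(1-\chi)\kappa}t+O\Big(|\phi-\phi(z)|\frac{\log t}t+\frac{\log t}{t^2}\Big).
\]
This proves (i), and with \eqref{eq:qg} it proves (ii) for near $\phi$.

For every vector $h$ we have $Q(z-h)-Q(z)\ge-C|h|(\log t)/t$. This follows from the gradient bound when $|h|$ is a small fraction of $t$, and from $Q\ge0$ otherwise. By convexity of $g$, $B(z,\phi)\ge1-\nabla g(z)\cdot\mu(\phi)-C(\log t)/t$. With \eqref{eq:qg} this proves (ii) for far $\phi$.

Wherever $Q(z)=0$, the definition of $g$ gives $B\ge0$. So in both cases $B(z,\phi)\ge-C(1+|z|)^{-3/2}$ for all $z$ and $\phi$. The optimal rule spends at most $C(1+s)$ steps in $\{|z|\le s\}$ in mean, because its expected remaining time on first entering this set is at most $v$. Summing over dyadic $s$ gives $\E\sum_{n<N}B(Z_n,\phi_{n+1})\ge-C$. Since $\psi\ge G-C$,
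\[
v(z)\ge\E[N+G(Z_N)]-C\ge G(z)-C. \qedhere
\]
\end{proof}

Run the steering rule from $z\in\cK_1$ with $g(z)>T$, and put
\[
t_n=g(Z_n),\qquad x_n=Z_n/t_n,\qquad y_n=|x_n-x_0| .
\]
By \eqref{eq:radial}, $Z_{n+1}=Z_n-x_n-\xi_{n+1}$ for $n<\tau$, where the $\xi_n$ are bounded martingale differences. With $\tilde\xi_{n+1}=\xi_{n+1}-(\nabla g(x_n)\cdot\xi_{n+1})x_n$, Taylor's formula gives
\begin{equation}\label{eq:dyn}
t_{n+1}=t_n-1-\nabla g(x_n)\cdot\xi_{n+1}+O(t_n^{-1}),\qquad x_{n+1}=x_n-\tilde\xi_{n+1}/t_n+O(t_n^{-2}).
\end{equation}

\begin{lemma}\label{le:steer}
There is $T_0$ such that, uniformly in $T\ge T_0$ and in such $z$,
\[
\E\sum_{n<\tau}t_n^{-1-q}\le CT^{-q}\ \ (\tfrac12\le q\le3),\qquad
\E\sum_{n<\tau}\frac{y_n^2}{t_n^2}+\E y_\tau^4\le\frac C{T^2},\qquad
\Pb(t_\tau>s)\le\frac C{s^2}\ \ (s\ge T).
\]
\end{lemma}

\begin{proof}
By the drift of a process we mean its conditional expected increment. For large $T_0$ the drift of $t_n$ is at most $-1/2$, so $\E\tau<\infty$. Also $t_\tau\ge T-C$. From \eqref{eq:dyn} we obtain, in turn:
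\begin{itemize}
\item $t_n^{-q}$ has drift at least $(q/2)t_n^{-1-q}$, which gives the first bound;
\item $y_n^2$ has drift at most $Ct_n^{-2}$, so $\E y_\tau^2\le C/T$;
\item $y_n^2/t_n$ has drift at least $y_n^2/(2t_n^2)-Ct_n^{-3}$, so $\E\sum y_n^2/t_n^2\le C/T^2$;
\item $y_n^4$ has drift at most $C(y_n^2t_n^{-2}+t_n^{-4})$, so $\E y_\tau^4\le C/T^2$.
\end{itemize}
The event $t_\tau>T$ forces $y_\tau\ge\epsilon$, which gives the last bound for $s\le2T$. For $s>2T$, the event $t_\tau>s$ requires either leaving $\cK_2$ before $t_n\le s/2$, or a later rise of $t_n$ by $s/2$. The first has probability at most $C/s^2$, by the preceding case with $s/2$ in place of $T$. The second has probability at most $e^{-s/C}$, since $e^{at_n}$ is a supermartingale for small $a>0$.
\end{proof}

Lemmas \ref{le:B} and \ref{le:steer} give
\begin{equation}\label{eq:wsub}
w(z)\le\E[\tau+v(Z_\tau)]-G(z)\le\E w(Z_\tau)+CT^{-1/2}.
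\end{equation}
Since $|w(Z_\tau)|\le Ct_\tau$, the choice $T=T_0$ shows that $w$ is bounded on $\cK_1$. Define the finite constant
\[
\gamma=\limsup w(z)\quad\text{as }g(z)\to\infty\text{ and }z/g(z)\to x_* .
\]
By Lemma \ref{le:steer},
$\E[t_\tau;y_\tau>T^{-1/8}]\le T\,\Pb(y_\tau>T^{-1/8})+\E[t_\tau;t_\tau>T]\le CT^{-1/2}$.
The definition of $\gamma$ therefore gives, uniformly in $t_0>T$,
\begin{equation}\label{eq:plus}
\E\big(w(Z_\tau)-\gamma\big)^+\to0\quad\text{as }T\to\infty\text{ and }x_0\to x_* .
\end{equation}

\subsection{The constant term}

In a curved state the steering rule reaches level $T$ at a distance of order $\sqrt T$ from the diagonal. We therefore need a quantitative form of Step 3.

\begin{lemma}\label{le:grad}
In a curved state, $|d_h(z)|\le C/\sqrt T$ for $h=-\ell(u;\phi^1)$, $u\in\{0,1\}$, whenever $|z-Tx_*|\le\sqrt T$ and $T$ is large.
\end{lemma}

\begin{proof}
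Follow the optimal rule from $z$. Put $n=\lfloor T/2\rfloor$, $R_i=Z_i-(T-i)x_*$, and $\sigma=n\wedge\min\{i:|R_i|>aT\}$. Choose $a>0$ so small that for $i<\sigma$ we have $g(Z_i)\ge T/4$, and $Z_i$ lies in $\cK_1$ together with its successors under near quantizers. The rule does not stop at such points, so $\sigma\le N$. All sums below are over $i<\sigma$.

Write $B_i=B(Z_i,\phi_{i+1})$ and $e_i=|\phi_{i+1}-\phi(Z_i)|$. The drift of $w(Z_i)$ is $-B_i$, so $\E\sum B_i=w(z)-\E w(Z_\sigma)\le C$. Lemma \ref{le:B}(ii) gives
\begin{equation}\label{eq:energy}
\E\sum(|B_i|+e_i^2)\le C .
\end{equation}
In particular $\E\sum e_i\le C\sqrt T$, and the expected number of far steps is bounded.

Next, $|\phi_{i+1}-\phi^1|\le e_i+C|R_i|/T$, so the drift of $R_i$ has norm at most $C(e_i+|R_i|/T)$. The maximal norm of its martingale part has mean $O(\sqrt T)$: use Doob's inequality for the near steps and first moments for the far steps. Gronwall's and Markov's inequalities give
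\begin{equation}\label{eq:R}
\E\max_{i\le\sigma}|R_i|\le C\sqrt T,\qquad\Pb(\sigma<n)\le C/\sqrt T .
\end{equation}

Let $w_i$ be $w(Z_i)$ truncated at $\pm\sup_{\cK_1}|w|$. Its drift is $-B_i$ at near steps and is bounded at far steps. By \eqref{eq:energy},
\begin{equation}\label{eq:sq}
\E\sum(w_{i+1}-w_i)^2=\E(w_\sigma^2-w_0^2)-2\E\sum w_i(w_{i+1}-w_i)\le C .
\end{equation}

The function $r-w=G-\eta\cdot z$ has gradient $O((|R_i|+\log T)/T)$ within a bounded distance of $Z_i$. At a near step the message $u$ has probability at least $1/C$, and it moves $Z$ by $h+O(|\phi_{i+1}-\phi^1|)$. Hence, for $i<\sigma$,
\[
|d_h(Z_i)|\le C\Big(\E\big[|w_{i+1}-w_i|\,\big|\,\mathcal F_i\big]+e_i+\frac{|R_i|+\log T}T\Big).
\]
This also holds at far steps, where $e_i\ge1/C$. Average \eqref{eq:copy} over the stopping times $i\wedge\sigma$, $0\le i<n$. By \eqref{eq:energy}--\eqref{eq:sq} and the Cauchy--Schwarz inequality,
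\[
d_h(z)\le\frac1n\E\sum|d_h(Z_i)|+C\Pb(\sigma<n)\le\frac C{\sqrt T}.
\]
This holds for both $u$, so \eqref{eq:avg} gives the matching lower bound.
\end{proof}

\begin{lemma}\label{le:lim}
In a flat or curved state, $w(L\one+h)\to\gamma$ as $L\to\infty$ with $h$ bounded.
\end{lemma}

\begin{proof}
By Theorem \ref{th:ren} and the smoothness of $G$, it suffices to take $h=0$.

In a flat state, $w=r$ on $\cK_5$. Fix $L$, and let $z'$ run through a sequence that attains $\gamma$. From $z'$, use the quantizers that the steering rule with $T=T_0$ would use from $z'-L\one$. They all have $\Delta=0$, so \eqref{eq:sub} gives $r(z')\le\E r(L\one+Z_\tau)$, where $Z_\tau$ is the exit point of that rule. By Lemma \ref{le:steer}, these exit points are uniformly integrable over all starting points. Theorem \ref{th:ren} gives $\gamma\le r(L\one)+o(1)$. The reverse inequality is the definition of $\gamma$.

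Let the state be curved. For each large $T$ choose $z$ with $t_0\ge T^2$, $|x_0-x_*|\le1/T$ and $w(z)\ge\gamma-1/T$, and run the steering rule. By \eqref{eq:wsub} and \eqref{eq:plus},
\begin{equation}\label{eq:wL1}
\E|w(Z_\tau)-\gamma|\to0\qquad(T\to\infty).
\end{equation}

We need two facts about $x_\tau$. First, sum the increments of $1/t_n$ using \eqref{eq:dyn}. Lemma \ref{le:steer} gives
\[
\sum_{n<\tau}t_n^{-2}=1/t_\tau-1/t_0+O_P(T^{-3/2})=(1+o_P(1))/T,
\qquad \E\sum_{n<\tau}|x_n-x_*|t_n^{-2}\le CT^{-3/2}.
\]
The conditional covariance of $\tilde\xi_{n+1}$ is $\Sigma+O(|x_n-x_*|)$ for a fixed matrix $\Sigma$. So the martingale $\sqrt T\sum_{n<\tau}\tilde\xi_{n+1}/t_n$ has increments $O(T^{-1/2})$, and its total conditional covariance tends to $\Sigma$ in probability. These two properties imply convergence in law to $N(0,\Sigma)$, by the martingale central limit theorem \cite[Ch.~3]{hh}. By \eqref{eq:dyn}, $\sqrt T(x_\tau-x_*)$ has the same limit. This law charges every ball about the origin, even if $\Sigma$ is singular.

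Second, let $\Pi$ be the orthogonal projection whose kernel is spanned by $\ell(0;\phi^1)$ and $\ell(1;\phi^1)$. Then $\Pi x_*=0$ and $|\Pi\tilde\xi_{n+1}|\le C|x_n-x_*|$. By \eqref{eq:dyn} and Lemma \ref{le:steer},
\[
\E|\Pi x_\tau|\le\frac CT+C\Big(\E\sum_{n<\tau}|x_n-x_*|^2t_n^{-2}\Big)^{1/2}\le\frac CT .
\]

Fix a small $\alpha>0$. Recall that $T-C\le t_\tau\le T$ with probability tending to one. By \eqref{eq:wL1} and the two facts, there is $K=K(\alpha)$ such that, for all large $T$, some possible value $z'$ of $Z_\tau$ satisfies
\[
|w(z')-\gamma|\le\alpha,\qquad|z'-Tx_*|\le\alpha\sqrt T,\qquad|\Pi z'|\le K .
\]
Write $z'-Tx_*=k_0\ell(0;\phi^1)+k_1\ell(1;\phi^1)+h'$, with integers $|k_0|+|k_1|\le C\alpha\sqrt T$ and with $|h'|\le K+C$. Apply Lemma \ref{le:grad} to each of the $|k_0|+|k_1|$ steps and Theorem \ref{th:ren} to $h'$. This gives $|r(z')-r(Tx_*)|\le C\alpha+o(1)$. The function $r-w$ changes by at most $C\alpha^2+o(1)$ between these two points. Hence $\limsup|w(Tx_*)-\gamma|\le C\alpha$. Let $\alpha\to0$.
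\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Restore the deleted coordinates, and write $v_S$ for the reduced cost. Since $\E e^{Z_{N,l}}\le e^{z_l}$ and $v$ is Lipschitz,
\begin{equation}\label{eq:sand}
v_S(z_S)\le v(z)\le v_S(z_S)+\sum_{l\notin S}\big(e^{z_l\wedge0}+Cz_l^+\big).
\end{equation}
Run the steering rule from $|z-L\one|\le\sqrt L$, with $T$ large and fixed. Let $l\notin S$, and take $I'$ slightly larger than $I$. The process $Z_{n,l}-I't_n$ has bounded increments and drift at most $-1/C$ before $\tau$. Its maximal rise therefore has a uniformly exponential tail, while its initial value tends to $-\infty$ as $L\to\infty$. The variables $t_\tau$ are uniformly integrable by Lemma \ref{le:steer}. So the last sum in \eqref{eq:sand}, evaluated at $Z_\tau$, tends to zero in mean.

By \eqref{eq:wsub} and \eqref{eq:plus}, there are numbers $\omega_T\to0$ such that
\[
G(z_S)+w(z_S)\le v(z)\le v^T(z)\le G(z_S)+\gamma+\omega_T+o(1).
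\]
Here $w\ge-C$ always, and $w(z_S)\to\gamma$ when $z-L\one$ is bounded, by Lemma \ref{le:lim}. This proves both bounds on $v^T-v$. Finally, $G(L\one)=L/I+\kappa_m\log(L/I)$, so letting $T\to\infty$ gives the expansion with $\gamma_m=\gamma$.
\end{proof}

\section{Examples}

On a finite sample space the assumptions exclude only a null set.

\begin{proposition}\label{pr:fin}
Let $X$ take values in a finite set with at least two points, and let $M\ge2$. For Lebesgue-almost every $(f_0,\dots,f_{M-1})$, Assumptions \ref{as:1} and \ref{as:2} hold and every state is flat. Thus \eqref{eq:exp} holds with all $\kappa_m=0$.
\end{proposition}

\begin{proof}
Assumption \ref{as:1} is clear. Fix $m$ and a positive $f_m$. Consider, on the open simplex, the constant $1$ and the functions $f\mapsto\log f(A)$, where $A$ is a nonempty proper subset. They are linearly independent, since the differentials of the logarithms have poles on distinct hyperplanes. The vector of values of finitely many independent analytic functions lies outside any given proper subspace almost everywhere. We apply this fact to the $f_l$, $l\ne m$, one at a time.

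Form the matrix $(\mu_l(\phi))$, with columns indexed by the nonconstant quantizers. For almost every model, all its square submatrices are nonsingular, and this stays true after adding a row of ones or a column of ones. Take any optimal $\eta$, with support $S$, and any maximin quantizer $\bar\phi$, with support $F$. Let $F'\supseteq F$ be the zero set of $\Delta$, and let $S'\supseteq S$ be the set where $\mu_l(\bar\phi)=I$.

On the columns $F'$, the row of ones is a combination of the rows $S$, so $|F'|\le|S|$. On the rows $S'$, the column of ones is a combination of the columns $F$, so $|S'|\le|F|$. Hence $F=F'$, $S=S'$ and $|F|=|S|$. With nonsingularity, this gives (a), (b) and flatness.

If (c) fails, some nonzero vector has an integer inner product with every $\ell_S(u;\phi^j)$. That is, a nontrivial combination of the rows of the $J\times2J$ matrix $(\ell_l(u;\phi^j))_{l\in S}$ is an integer vector. But $J+1\le2J$, so almost everywhere these rows are independent together with any given nonzero integer vector. There are only countably many integer vectors and choices of $S$ and $F$. Hence (c) holds almost everywhere.
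\end{proof}

For two hypotheses with a continuous likelihood ratio, the optimal quantizer need not be unique. The next result covers any two normal distributions with equal variances and different means.

\begin{proposition}\label{pr:two}
Let $M=2$ and let Assumption \ref{as:1} hold. Suppose that $f_1(X)/f_0(X)$ has a continuous distribution whose support is an interval. Then the conclusions of Theorems \ref{th:main} and \ref{th:exp} hold with $\kappa_0=\kappa_1=0$, where the steering rule uses a fixed optimal threshold quantizer.
\end{proposition}

\begin{proof}
Here $\eta=1/I$. The zeros of $\Delta$ form a compact set on which $\mu=I>0$, and we call a quantizer near if it is close to this set. The divergence of a binary message is maximized by a likelihood ratio threshold quantizer \cite{tsi}. Let $\phi^1$ be such a maximizer, and put $\phi(z)=\phi^1$. The arguments for flat states then apply unchanged, once we show that $\mathcal G=\R$ in the proof of Theorem \ref{th:ren}.

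Write $\ell=\ell(U;\phi^1)$. By \eqref{eq:budget}, $r\ge-C$. Using $\phi^1$ until $Z_n\le0$ shows that $r$ is bounded on $[0,\infty)$. Let $q(z)=\E_m r(z-\ell)-r(z)\ge0$. The integrals over $[0,A]$ of $q$ and of
\[
\E_m r(z-\ell)^2-r(z)^2=\E_m[r(z-\ell)-r(z)]^2+2r(z)q(z)
\]
telescope, so they are bounded in $A$. Hence $\E_m[r(z-\ell)-r(z)]^2$ is integrable on $[0,\infty)$. It is Lipschitz, so it tends to zero. Thus both $\ell(u;\phi^1)$ lie in $\mathcal G$, and Step 4 applies.

Parametrize the threshold quantizers by $s=f_m(1;\phi)$. The quantile function of the likelihood ratio is continuous, so this curve is differentiable. Differentiating $\mu$ at its maximum gives $\dot h=\ell(0;\phi^1)-\ell(1;\phi^1)\ne0$. Therefore $\mathcal G=\R$.
\end{proof}

The last example has a nonzero term of order $c\log|\log c|$.

\begin{proposition}\label{pr:cur}
Let $f_l(x)=(1+\theta_lx)/2$ on $[-1,1]$, with $(\theta_0,\theta_1,\theta_2)=(0,-\theta,\lambda\theta)$. Fix a sufficiently small $\theta>0$. For all but countably many $\lambda$ in a neighborhood of $1$, Assumptions \ref{as:1} and \ref{as:2} hold, states $1$ and $2$ are flat, and state $0$ is curved with $\kappa_0>0$.
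\end{proposition}

\begin{proof}
After relabeling, a quantizer has $\Pb_0(\phi=1)=p$ and $\E_0[X;\phi=1]=sp(1-p)$ with $(p,s)\in[0,1]^2$. The threshold quantizers have $s=1$. The divergence of $m$ against $l$ is
\[
\tfrac12(\theta_m-\theta_l)^2\,[s^2p(1-p)+O(\theta)],
\]
with the error measured in $C^2([0,1]^2)$. So every convex combination of these divergences has a unique maximizer, which is a threshold quantizer. The combination is strictly concave along $s=1$, and it falls off at least quadratically away from the maximizer.

For $m=1,2$, the best quantizer against state $0$ has about four times as much information against the other state. Thus $S=\{0\}$ and $J=1$. There is a nonzero tangent, as in Proposition \ref{pr:two}.

For $m=0$, the threshold quantizers have
\[
\mu_l(p)=\tfrac12\theta_l^2p(1-p)+\tfrac13\theta_l^3p(1-p)(2p-1)+O(\theta^4).
\]
At $\lambda=1$ and $p=1/2$, symmetry gives $\mu_1=\mu_2$ and $\mu_2'=-\mu_1'=\theta^3/6+O(\theta^4)$. For $(z,\lambda)$ near $(\one,1)$, the implicit function theorem gives an analytic $p(z,\lambda)$ at which $\mu$ is parallel to $z$. Let $\zeta$ be the multiple of $(\mu_2',-\mu_1')$ with $\zeta\cdot\mu=1$ there. Then $\zeta>0$, and $p(z,\lambda)$ maximizes $\zeta\cdot\mu$. Hence $g(z)=\zeta\cdot z$ is analytic, $\nabla g=\zeta$, and \eqref{eq:qg} holds. This gives (a), (b) and curvedness.

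Since $\mu_1'',\mu_2''<0$, the direction of $\zeta$ has nonzero derivative in $p$. So the kernel of $\nabla^2g(\one)$ is exactly $\R\one$. The two coordinates of $\ell(1;\phi^1)-\ell(0;\phi^1)$ have opposite signs, whence $\kappa_0>0$.

It remains to check (c). We have $\ell_l(1)=-\log(1+\theta_l(1-p))$ and $\ell_l(0)=-\log(1-\theta_lp)$, and varying $p$ gives the tangent $\dot h_l=\theta_l+O(\theta^3)$. Condition (c) holds if
\[
\frac{\det(\dot h,\ell(1))}{\det(\dot h,\ell(0))}=\frac{(1-p)^2}{p^2}+O(\theta)
\]
is irrational. The error term is $O(\theta)$ in $C^1$ as a function of $(p,\lambda)$. Along $p=p(\one,\lambda)$ we have $dp/d\lambda=-(3+O(\theta))/(4\theta)$ at $\lambda=1$. So the ratio is strictly monotone in $\lambda$ near $1$, and it is rational for only countably many $\lambda$.
\end{proof}

The example of \cite{wm} with normal means $0,-1,1$ is not covered. For the quantizer $1\{X>0\}$ found there for the middle state, $\eta\cdot\ell(u;\phi)=1$ for both messages, and $\eta\cdot\dot h=0$ for every tangent. Assumption \ref{as:2}(c) therefore fails.

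\section{Conclusion}

For nondegenerate nonlattice models with one sensor and binary messages, we have constructed tests whose risk is within $o(c)$ of the Bayes risk. When every state is flat or curved, we have also expanded the risk through the term of order $c$. The constants $\gamma_m$ and $\Gamma(\pi)$ are defined by control problems that do not involve $c$; we have no closed form for them. The tests may use feedback at every step, whereas the first-order test of \cite{wm} needs very little.

Two questions remain open here. One is the lattice case. The other is the expansion of $v_m(L\one)$ when $1<J<|S|$, which requires $M\ge4$; Theorem \ref{th:main} covers such states, but Theorem \ref{th:exp} does not.

\end{document}
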